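# Input Geometry and Closed-Loop Safety of Control Barrier–Value Function Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Control Barrier–Value Function (CBVF) is deployed through a quadratic program whose safety constraint is built from a single gradient. The CBVF can have kinks even for smooth data, and the program does not see them. We determine the compact convex input sets, with nonempty interior, for which the closed loop is nevertheless safe under fast sampling. Among control-affine problems with $C^1$ data and a path-differentiable CBVF, the filter is safe for every disturbance-free problem if and only if the input set is strictly convex. It is safe for every problem with disturbance, one disturbance signal at a time, if and only if there is a single input. For linear dynamics and a concave target function, path differentiability is automatic, and the guarantees are uniform in the disturbance and extend to Filippov solutions. The counterexamples are planar, smooth and convex. They cover every discount rate and every polytopic input set of dimension at least two.

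## I. Introduction

### A. Motivation & Related Work

Hamilton–Jacobi (HJ) reachability computes the largest safe set of a system, and Control Barrier Functions (CBFs) provide a cheap online safety filter [2]. Choi, Lee, Sreenath, Tomlin and Herbert [1] combined the two in the CBVF. For a polytopic input set, their filter is a quadratic program, the CBVF-QP. Wherever the CBVF is differentiable, this program is feasible and its solution satisfies the optimality condition [1, Prop. 3]. At the remaining points, they propose using a super- or subgradient [1, Remark 4].

These statements concern one state at a time. A closed-loop trajectory may chatter across a kink, satisfying the constraint of each side in turn while violating both on average. Faster sampling does not remove this loss. On the other hand, a CBVF solves an HJ equation, which restricts the kinks that it can have. We ask when that restriction makes one gradient sufficient.

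Existing guarantees leave this question open. The analysis of reachability filters in [3] assumes a differentiable value function. The guarantee for learned CBVFs in [4] assumes a $C^1$ barrier and a locally Lipschitz closed loop. Viscosity CBFs [5] need no differentiability, but they certify the existence of a safe control signal, which need not be the one that the QP produces.

For nonsmooth barriers in general, the danger is known. The usual conditions involve several gradients at once [6], and [7] gives a system with discontinuous dynamics in which a QP that enforces only the active constraints slides out through a corner. Classical feedback constructions also use more than one gradient's worth of information, through extremal or proximal aiming [8], [9] or through directional derivatives [10], [11]. We study the one-gradient filter without modification.

Our proofs borrow three ideas. The first is the transport of supergradients along optimal trajectories [12]. The second is that a differentiable Hamiltonian excludes corners in state-constrained optimal trajectories [13]. The third is the chain rule for Valadier's nonpathological functions [14], also called path-differentiable functions [15].

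### B. Paper Organization and Contributions

Sec. II recalls the CBVF and defines safety under sampling.

Sec. III proves two guarantees for nonlinear systems whose CBVF is path-differentiable. Theorem 1 treats strictly convex input sets without disturbance, for a target function that is $C^1$ or is not directly actuated. Theorem 2 treats one input and a fixed disturbance signal. For linear dynamics and a concave target function, we verify path differentiability and strengthen both conclusions.

Sec. IV shows that no other input set has these guarantees. In particular, with two or more inputs, every polytope admits a problem on which the CBVF-QP drives an open set of safe states into the failure set. For boxes with three or more inputs, no continuous tie-breaking rule chosen independently of the target function prevents this. Sec. V gives examples and examines the assumptions.

## II. Background

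### A. Problem Formulation

Consider
$$\dot x=f(x,u,d)=p(x)+q(x)u+r(x)d,\qquad u\in U,\ d\in D. \tag{1}$$
The maps $p,q,r$ are $C^1$ with at most linear growth. The sets $U\subset\mathbb R^m$ and $D$ are compact and convex, and $U$ has nonempty interior. The system is *disturbance-free* if $r=0$, and *linear* if $p$ is affine and $q,r$ are constant. The set $U$ is *strictly convex* if every nonzero linear functional has a unique maximizer on it.

The state should remain in $\{l\ge0\}$ until time $0$, where the target function $l$ is locally Lipschitz. For $\gamma\ge0$, the CBVF is
$$B_\gamma(x,t)=\inf_{\xi}\sup_{u(\cdot)}\min_{s\in[t,0]}e^{\gamma(s-t)}l(x(s)),$$
where $\xi$ ranges over nonanticipative disturbance strategies.

### B. The CBVF and Its Filter

We absorb time and the discount by setting
$$z=(x,t),\quad F=(f,1),\quad Q=\begin{bmatrix}q\\0\end{bmatrix},\quad g(z)=e^{\gamma t}l(x),\quad W(z)=e^{\gamma t}B_\gamma(x,t).$$
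Let $\Omega=\mathbb R^n\times(-\infty,0)$ and $H(z,\zeta)=\max_u\min_d\zeta\cdot F(z,u,d)$.

We write $D^+W$ for the superdifferential, $\partial^*W$ for the set of limits of gradients, and $\partial W=\operatorname{co}\partial^*W$ for the Clarke gradient. The last contains all super- and subgradients, is upper semicontinuous, and obeys a mean value theorem [18].

By [1, Thms. 2 and 3], $W$ is locally Lipschitz, $W\le g$, and
$$W(z)=\inf_\xi\sup_{u(\cdot)}\min\Big\{\min_{s\in[t,t+\delta]}g(z(s)),\ W(z(t+\delta))\Big\}\quad (t+\delta\le0). \tag{2}$$
The same theorems give, on $\Omega$,
$$H(z,\zeta)\ge0\quad\text{for }\zeta\in D^+W(z)\cup\partial^*W(z), \tag{3}$$
$$H(z,\zeta)=0\quad\text{for }\zeta\in\partial^*W(z),\text{ if }W(z)<g(z). \tag{4}$$
The data in [1] are bounded. Our setting reduces to that one by a cutoff, since trajectories from a compact set remain bounded.

Define
$$K(z,\zeta)=\{u\in U:\min_{d\in D}\zeta\cdot F(z,u,d)\ge0\},\qquad \mathcal K(z)=\bigcup_{\zeta\in\partial W(z)}K(z,\zeta).$$
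For $\zeta=\nabla W(z)$, the inequality reads $D_tB_\gamma+\min_dD_xB_\gamma\cdot f+\gamma B_\gamma\ge0$. The **CBVF-QP** returns the point of $K(z,\zeta)$ nearest to a reference input $u_{\rm ref}$. We keep this name when $U$ is not a polytope.

The set $\mathcal K(z)$ contains every possible output, whatever the reference, the objective and the choice of generalized gradient. It is nonempty by (3), and its graph is closed in $\Omega\times U$.

### C. Closed-Loop Safety

A *sampled trajectory* solves (1) with $u(s)=u_k\in\mathcal K(z(t_k))$ on each interval $[t_k,t_{k+1})$ of a partition of $[t,0]$.

**Definition 1.** The filter is *sampled-safe* if, for every $t<0$, compact $X\subset\mathbb R^n$, measurable signal $d(\cdot)$ and $\varepsilon>0$, there is $h>0$ such that every sampled trajectory from $X\times\{t\}$ with steps at most $h$ satisfies
$$W(z(s))\ge W(z(t))-\varepsilon\qquad\text{for all }s\in[t,0].$$

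Since $g\ge W$, such a filter keeps $l>0$ from every state with $B_\gamma>0$ once the sampling is fast enough.

**Definition 2.** The CBVF is *path-differentiable* if, along every Lipschitz curve $z(\cdot)$ in $\Omega$ and for almost every $s$,
$$\tfrac{d}{ds}W(z(s))=\zeta\cdot\dot z(s)\qquad\text{for all }\zeta\in\partial W(z(s)). \tag{5}$$

This property permits kinks. It holds for semiconcave and semiconvex functions, and for locally Lipschitz functions that are semialgebraic or definable in an o-minimal structure [15], [16]. The counterexamples of Theorem 3 also have it.

## III. Input Sets for Which the Filter Is Safe

### A. Strictly convex input sets

Call $z_0\in\Omega$ *regular* if $Q(z_0)^T\zeta\ne0$ for every $\zeta\in\partial^*W(z_0)$. The following lemma describes the accepted inputs near a regular point. It does not require path differentiability.

**Lemma 1.** Let the system be disturbance-free, let $U$ be strictly convex, and let $z_0$ be regular.

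(a) If $W(z_0)<g(z_0)$, then $W(z+hF(z,u))\ge W(z)-o(h)$ as $h\downarrow0$, uniformly over $z$ near $z_0$ and $u\in\mathcal K(z)$.

(b) If $W(z_0)=g(z_0)$ and $l\in C^1$, then $\nabla g(z_0)\cdot F(z_0,u)\ge0$ for every $u\in\mathcal K(z_0)$.

*Proof.* See Appendix. ∎

Part (a) holds because an accepted input stays close to an optimal control for a uniform length of time, whatever kinks lie nearby. Part (b) holds because optimal trajectories meet the set $\{W=g\}$ with $\dot g=0$.

**Theorem 1.** Let the system be disturbance-free, let $U$ be strictly convex, and let the CBVF be path-differentiable. Suppose that one of the following holds:

- (L1) $l\in C^1$;
- (L2) $q(x)^T\nabla l(x)=0$ for almost every $x$.

Then the filter is sampled-safe.

*Proof.* See Appendix. ∎

Condition (L2) admits nonsmooth signed distance functions of position when the inputs are forces or turning rates.

### B. One input with disturbance

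For a single input, the viscosity inequality (3) replaces the analysis of optimal trajectories.

**Lemma 2.** Let $N\subset\Omega$ be an open ball, $e\in\mathbb R^{n+1}$ and $c>0$. Suppose that $|\zeta\cdot e|\ge c$ for every supergradient $\zeta$ of $W$ at a point of $N$. If $z,z+\sigma e\in N$ and $\sigma\,\zeta\cdot e>0$ for some $\zeta\in\partial W(z)$, then
$$W(z+\sigma e)\ge W(z)+c|\sigma|.$$

*Proof.* Replacing $e$ by $-e$ if necessary, assume $\sigma>0$. Some element of $\partial^*W(z)$ has positive product with $e$. By approximation, we may therefore assume that $W$ is differentiable at $z$ with $\nabla W(z)\cdot e\ge c$.

Suppose that $W(z+\sigma e)<W(z)+c'\sigma$ for some $c'\in(0,c)$. The function $\varphi(\tau)=W(z+\tau e)-c'\tau$ has $\varphi'(0)>0$ and $\varphi(\sigma)<\varphi(0)$. Its maximum on $[0,\sigma]$ thus exceeds both endpoint values. Maximize
$$W(z+\tau e+y)-c'\tau-j|y|^2$$
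over $\tau\in[0,\sigma]$ and $y$ in a small closed ball of $e^\perp$. For large $j$, the maximizer is interior. At that point $W$ has a supergradient with $\zeta\cdot e=c'$, a contradiction. ∎

**Theorem 2.** Let $m=1$ and let the CBVF be path-differentiable. Then the filter is sampled-safe, with or without disturbance.

*Proof.* See Appendix. ∎

**Remark 1.** The proofs are local. If $u_k\in\mathcal K(z(t_k))$ is required only at samples where $W$ is below a threshold $c$, they give $W(z(s))\ge\min\{W(z(t)),c\}-\varepsilon$. Both theorems therefore also apply to least-restrictive filtering.

### C. Linear systems

**Proposition 1.** If the system is linear and $l$ is concave, then $W$ is locally semiconcave on $\Omega$. Consequently $\partial W=D^+W$, and the CBVF is path-differentiable.

*Proof.* The control and disturbance enter (1) separately, so Isaacs' condition holds. Hence $W$ is also the value of the game in which the controller uses a nonanticipative strategy against disturbance signals [17]. Averaging two such strategies averages the trajectories, so $W(\cdot,t)$ is concave. Also, $g$ is locally semiconcave.

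Take $z_1=(x_1,t_1)$ and $z_2=(x_2,t_1-2\delta)$ in a compact convex subset of $\Omega$, with $\delta\ge0$. Let $\bar z$ be their midpoint and $\rho=|z_1-z_2|$. Rescaling time identifies signals, and strategies, on $[t_1-\delta,t_1]$ with those on $[t_1-2\delta,t_1]$. Let $\bar y$ and $y$ be corresponding trajectories from $\bar z$ and $z_2$, parametrized by elapsed time.

The difference $\bar y(s)-\frac12(z_1+y(2s))$ vanishes at $s=0$ and has derivative $O(\rho)$. It is therefore $O(\rho^2)$ on $[0,\delta]$. Using $g(z_1)\ge W(z_1)$, we obtain
$$g(\bar y(s))\ge\tfrac12\big(W(z_1)+g(y(2s))\big)-C\rho^2,$$
$$W(\bar y(\delta))\ge\tfrac12\big(W(z_1)+W(y(2\delta))\big)-C\rho^2.$$
Now (2) gives $W(\bar z)\ge\frac12(W(z_1)+W(z_2))-C\rho^2$. ∎

**Corollary 1.** Let the system be linear and $l$ concave. Suppose either that $m=1$, or that $r=0$, $U$ is strictly convex and (L1) or (L2) holds. Then $W$ is nondecreasing along every trajectory with $u(s)\in\operatorname{co}\mathcal K(z(s))$ almost everywhere. This includes all Filippov solutions of the closed loop. The filter is sampled-safe, with $h$ independent of $d(\cdot)$.

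*Proof.* See Appendix. ∎

## IV. Input Sets for Which the Filter Fails

### A. The converse

**Theorem 3.** Suppose that (a) $U$ is not strictly convex, or (b) $m\ge2$. Then there are a planar system with constant $p,q,r$, where $r=0$ in case (a), a concave $l\in C^\infty$ and a constant $u_{\rm ref}\in U$ with the following property.

For every $\gamma\ge0$, there are $\eta>0$, a disturbance signal and a nonempty open set of states with $B_\gamma(x,-2)>0$ from which the CBVF-QP drives the system into $\{l\le-\eta\}$. This holds for every Filippov solution, and for every sampled implementation that uses gradients in $\partial^*W$, whatever the partition.

*Proof.* Let $\psi$ be smooth and convex with $\psi(y)=|y|$ for $|y|\ge1$. Set
$$l(x)=\tfrac12\big(x_1+x_2-\psi(x_1-x_2)\big).$$
Then $l\le\min\{x_1,x_2\}$, with equality when $|x_1-x_2|\ge1$.

*Dynamics in case (a).* Let $a\ne0$ have distinct maximizers $u^-,u^*$ on $U$, and put $b=u^*-u^-$, so that $a\cdot b=0$. Pick $u^0\in\operatorname{int}U$. Set $u_{\rm ref}=(1-\varepsilon)u^-+\varepsilon u^0$, with $0<\varepsilon\le\frac18$ so small that $|u_{\rm ref}-u^-|\le|b|/4$. Let $\dot x=P(u)$, where
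$$P_1(u)=-1-\frac{a\cdot(u^*-u)}{a\cdot(u^*-u_{\rm ref})},\qquad P_2(u)=\frac{2\,b\cdot(u-u^-)}{|b|^2}-1.$$

*Dynamics in case (b).* Let $u^*$ be an exposed point of $U$, the unique maximizer of some $a\ne0$. Pick $u_{\rm ref}\in\operatorname{int}U$. Choose a small nonzero $b\perp a$ such that $u'=\frac12(u^*+u_{\rm ref})+b\in U$. The points $u^*,u',u_{\rm ref}$ are affinely independent. Set
$$P_1(u)=-1-2\,\frac{a\cdot(u^*-u)}{a\cdot(u^*-u_{\rm ref})},$$
and choose an affine $P_2$ such that
$$P(u^*)=(-1,1),\qquad P(u')=(-2,3),\qquad P(u_{\rm ref})=(-3,\tfrac94).$$
Let $\dot x=P(u)+(1,-2)d$ with $d\in[0,1]$.

In both cases, $P_1\le-1$ on $U$ and $P(u^*)=(-1,1)$.

*The CBVF.* We claim that, in a neighborhood $N$ of $z_*=(2,0,-2)$,
$$W=\min\{W_1,W_2\},\qquad W_1=x_1+t,\qquad W_2=e^{\gamma t}x_2. \tag{6}$$
We have $W\le g\le W_2$. The disturbance $d\equiv0$ forces $l(x(0))\le x_1(0)\le x_1+t$, so $W\le W_1$.

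For the reverse inequality, consider the straight path with velocity $(-1,1)$. In case (a), it is produced by $u^*$. In case (b), use
$$u(s)=u^*+d(s-\delta)(u'-u^*),$$
with $d=0$ before the initial time. This control is well defined against any nonanticipative strategy, by induction over intervals of length $\delta$. It follows the path within distance $\sqrt5\,\delta$. Thus in both cases $W$ is at least the minimum of $g$ along the path.

Along the path from $z_*$, the function $g$ is positive except at the two endpoints, where it vanishes with nonzero derivative. For nearby initial points, its minimum is therefore attained at an endpoint. The endpoint values are $W_2$ and $W_1$, which proves (6).

*The filter.* Shrink $N$ so that $|\gamma x_2|\le\frac14$, and let $\Lambda=x_1+t+2x_2$. We evaluate $\dot\Lambda$ under the output of the QP for each of the two limiting gradients.

In case (a), $\nabla W_1$ restricts the input to the face $\{P_1=-1\}$. The projection of $u_{\rm ref}$ onto this face lies within $|b|/4$ of $u^-$. Hence $P_2\le-\frac12$ and $\dot\Lambda\le-1$. The gradient $\nabla W_2$ imposes $P_2\ge-\gamma x_2$. Since $P_2(u_{\rm ref})\in[-\frac32,-\frac12]$, the projection onto this half-space is $u_{\rm ref}+\sigma b$ with $0\le\sigma\le\frac78$. This point is a convex combination of $u^-,u^*,u^0$, so it solves the QP. It gives $\dot x=(-2,-\gamma x_2)$ and $\dot\Lambda\le-\frac12$.

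In case (b), $\nabla W_1$ forces $u=u^*$, whereas $\nabla W_2$ accepts $u_{\rm ref}$. Under $d=1$, the respective velocities are $(0,-1)$ and $(-2,\frac14)$. They give $\dot\Lambda=-1$ and $\dot\Lambda=-\frac12$.

The bound $\dot\Lambda\le-\frac12$ persists when an input is held and when velocities are convexified.

*Failure.* Choose $\tau>0$ such that all trajectories starting close enough to $z_*$ remain in $N$ for time $\tau$. Among these initial points, take those with $t=-2$, $x_1>2$, $x_2>0$ and $\Lambda<\tau/4$. They have $W>0$ by (6). In case (b), apply $d=1$ for time $\tau$ and $d=0$ afterwards.

After time $\tau$ we have $\Lambda\le-\tau/4$, so $x_2\le-\tau/12$ or $x_1+t\le-\tau/12$. In the first event, $l\le-\tau/12$ at once. In the second, $l\le-\tau/12$ at time $0$. ∎

Theorems 1–3 and Proposition 1 give the classification.

**Corollary 2.** Fix $U$ and $\gamma\ge0$. Consider all problems (1) with $l\in C^1$ and a path-differentiable CBVF.

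1. The filter is sampled-safe for all the disturbance-free ones if and only if $U$ is strictly convex.
2. The filter is sampled-safe for all of them if and only if $m=1$.

Both equivalences also hold within the class of linear systems with concave $l\in C^1$.

### B. Other tie-breaking rules

In case (a), the filter makes a poor choice within a face of $U$. One might try to improve that choice, for example by always selecting a vertex. For boxes with three or more inputs, a counting argument defeats every continuous rule of this kind.

**Proposition 2.** Let $\dot x=u$ and $\dot\theta=1$, with $U=[-1,1]^m$ and $m\ge3$, and fix $\gamma\ge0$. Suppose that a filter uses gradients in $\partial^*W$ and returns $k_E(z)\in E$ whenever its feasible set is a facet $E$ of $U$. Suppose that each $k_E$ is continuous and independent of $l$. Then there are $l\in C^\infty$, $\eta>0$ and a nonempty open set of initial points with $B_\gamma>0$ from which every sampled trajectory of this filter reaches $\{l\le-\eta\}$.

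*Proof.* Let $z_*=(x,\theta,t)=(0,0,-m-1)$. The cube has $2^m$ vertices and only $2m$ facets, so some vertex $\nu$ differs from every $k_E(z_*)$. Hence $\nu\cdot k_E(z)\le m-\kappa$ for some $\kappa>0$, all $E$ and all $z$ near $z_*$.

Put $y_i=\nu_ix_i-\theta$ and $\beta(\theta)=\prod_{i=1}^m(\theta-i)^2$. Choose smooth $\chi_i\ge0$ equal to $1$ near $i$ and to $0$ near the other integers. Define $l=\beta(\theta)+\sum_i\chi_i(\theta)y_i$. Each $y_i$ is nonincreasing under every control, and $u\equiv\nu$ keeps all of them constant. Therefore
$$W(z)=\min_{\vartheta\in[\theta,\theta-t]}G_\vartheta(z),\qquad G_\vartheta(z)=e^{\gamma(t-\theta+\vartheta)}\Big(\beta(\vartheta)+\sum_i\chi_i(\vartheta)y_i\Big).$$

For $z$ near $z_*$, every minimizer $\vartheta$ is interior and close to some $i\in\{1,\dots,m\}$. At a point of differentiability we then have $\nabla W=\nabla G_\vartheta$, so
$$\nabla W\cdot F(z,u)=e^{\gamma(t-\theta+\vartheta)}(\nu_iu_i-1).$$
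Thus every limiting gradient near $z_*$ makes the feasible set a facet.

It follows that $\sum_iy_i$ decreases at rate at least $\kappa$ for a fixed time $\tau<\frac12$. Start near $z_*$ with all $y_i>0$ and $\sum_iy_i<\kappa\tau/2$. Then $W>0$ initially, but after time $\tau$ some $y_i$ is at most $-\kappa\tau/(2m)$ and stays so. When $\theta=i$, we have $l=y_i$. ∎

## V. Examples

### A. A square and a disc

Take $\dot x_1=u_1-2$, $\dot x_2=u_2$, $U=[-1,1]^2$ and $u_{\rm ref}=(0,-1)$, with $l$ as in Theorem 3. Formula (6) holds, and the constant input $(1,1)$ is safe from the initial points in that proof. The CBVF-QP instead returns $(1,-1)$ on one side of the kink and $(0,-\gamma x_2)$ on the other. Each input satisfies its own constraint with equality, yet $\dot\Lambda\le-\frac12$ and the system fails.

Now replace the square by the unit ball of an $\ell^\alpha$ norm, with $1<\alpha<\infty$, and recompute the CBVF. Corollary 1 applies for every reference input. An arbitrarily small rounding of the square thus restores the guarantee, although we give no bound on the sampling period that it requires.

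### B. The systems of [1]

The disturbed double integrator of [1] is linear and has one input. Corollary 1 covers it for every concave $l$, including the signed distance to a box. The Dubins car also has one input. Theorem 2 covers it whenever its CBVF is path-differentiable, which we do not verify here.

### C. The role of the assumptions

Theorem 1 needs a condition on $l$. Take $\dot x=u$ with $U$ the unit disc, $\gamma=0$ and $l=\min\{x_1,x_2\}$, so that $W=l$. For $u_{\rm ref}=(-\frac12,-\frac12)$, the two limiting gradients give the inputs $(0,-\frac12)$ and $(-\frac12,0)$. Hence $x_1+x_2$ decreases at a constant rate.

Path differentiability cannot simply be removed from Theorems 1 and 2. Take $\dot x_1=x_2$, $\dot x_2=u\in[-1,1]$, $\gamma=0$ and $l=\varphi(x_1)$. Here $\varphi$ is a primitive of the indicator of a compact nowhere dense set of positive measure. Condition (L2) holds. Since $\varphi$ is nondecreasing, $W=\varphi(x_1+v(x_2,t))$ for a continuous function $v$. Thus $W$ is locally constant on a dense open set, and $0\in\partial^*W$ everywhere. The filter may then accept every input. We have not settled whether path differentiability can be removed under (L1).

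## VI. Conclusion

Feasibility of the CBVF-QP does not imply safety of its closed loop, even for linear dynamics and a smooth concave target function. For $C^1$ data and path-differentiable CBVFs, one gradient always suffices exactly when the input set is strictly convex or, in the presence of disturbances, one-dimensional. For other input sets, a guarantee needs further information about the problem or about the CBVF near the current state, as in [6]–[9]. Two questions remain: explicit bounds on the sampling period, and uniformity in the disturbance for nonlinear single-input systems.

## Appendix

### Proof of Lemma 1

For $a\ne0$, let $\mu(a)$ be the maximizer of $a\cdot u$ on $U$. By strict convexity, $\mu$ is well defined and continuous. Choose $c>0$, $\delta>0$ and a bounded open neighborhood $N$ of $z_0$ such that $|Q^T\nabla W|\ge2c$ at all points of differentiability in $N$, and trajectories from $N$ of duration $2\delta$ stay in a compact subset of $\Omega$.

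**Step 1: optimal controls are uniformly continuous until contact.** Let $W$ be differentiable at $z\in N$, with $W(z)<g(z)$. An optimal control $w$ from $z$ exists because the velocity sets are compact and convex. Let $\Phi_s$ be its flow in elapsed time, which is a $C^1$ diffeomorphism, and let $y(s)=\Phi_s(z)$. Let $\tau>0$ be the first time at which $g(y(\tau))=W(z)$. Using the tail of $y$ as a competitor gives
$$W(z)\le W(y(s))\le g(y(s))\quad\text{for all }s. \tag{7}$$
For $z'\in N$ and $s\le\delta$, (2) gives
$$W(z')\ge\min\Big\{\min_{0\le s'\le s}g(\Phi_{s'}(z')),\ W(\Phi_s(z'))\Big\}. \tag{8}$$

Fix $s<\min\{\tau,\delta\}$. For $z'$ near $z$, the first term in braces exceeds $W(z')$. Hence $W\circ\Phi_s\le W$ near $z$, with equality at $z$ by (7). It follows that $W(y(s))=W(z)$ and
$$\zeta(s):=D\Phi_s(z)^{-T}\nabla W(z)\in D^+W(y(s)).$$
Since $W\circ y$ is constant, $\zeta(s)\cdot\dot y(s)=0$ almost everywhere. On the other hand, $H$ is convex in $\zeta$, so (4) gives $H(y(s),\zeta(s))\le0$. Therefore $H(y(s),\zeta(s))=0$, and $w(s)$ attains the maximum in $H$ for almost every such $s$.

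We have $|y(s)-z|+|\zeta(s)-\zeta(0)|\le Cs$, with $C$ independent of $z$. After decreasing $\delta$, this gives $|Q(y(s))^T\zeta(s)|\ge c$. Modifying $w$ on a null set, we obtain
$$w(s)=\mu\big(Q(y(s))^T\zeta(s)\big),\qquad |w(s)-w(0)|\le\omega(s) \tag{9}$$
on $[0,\min\{\tau,\delta\}]$. The modulus of continuity $\omega$ is independent of $z$.

**Step 2: contact is tangential.** Suppose that $l\in C^1$ and $\tau\le\delta$, and write $y_1=y(\tau)$. We claim that
$$\nabla g(y_1)\cdot F(y_1,w(\tau))\ge0. \tag{10}$$
Assume the contrary. By (9), there is $\eta>0$ such that $s\mapsto g(\Phi_s(z'))$ decreases on $[\tau-\eta,\tau]$ for all $z'$ near $z$. Also, $g(y(s))>g(y_1)$ on $[0,\tau-\eta]$. For $z'$ near $z$, the minimum of $g(\Phi_s(z'))$ on $[0,\tau]$ is thus attained at $\tau$. Since $g\ge W$, (8) again yields $W\circ\Phi_\tau\le W$ near $z$, with equality at $z$. Hence $\zeta(\tau)\in D^+W(y_1)$.

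The optimal trajectory continues beyond $\tau$. By compactness and convexity of $U$, there are $s_j\downarrow0$ and $w^+\in U$ such that
$$\frac{y(\tau+s_j)-y_1}{s_j}\to F(y_1,w^+).$$
We have $W(y_1)=g(y_1)=W(z)$, so (7) implies
$$\zeta(\tau)\cdot F(y_1,w^+)\ge0,\qquad \nabla g(y_1)\cdot F(y_1,w^+)\ge0.$$
By continuity, $H(y_1,\zeta(\tau))=0$. The first inequality and strict convexity then force $w^+=w(\tau)$. The second contradicts our assumption, which proves (10).

**Step 3: arbitrary accepted inputs.** Let $z\in N$ and $u\in\mathcal K(z)$. The constraint is linear in $\zeta$, so $\zeta\cdot F(z,u)\ge0$ for some limiting gradient $\zeta=\lim\nabla W(z_j)$, where $z_j\to z$.

Suppose that $W(z_j)<g(z_j)$ for all $j$, and let $w_j,y_j,\tau_j$ be given by Step 1. Then $H(z,\zeta)=0$, and so
$$u=\mu(Q(z)^T\zeta)=\lim_jw_j(0). \tag{11}$$

For (a), shrink $N$ and $\delta$ so that trajectories from $N$ remain in $\{W<g\}$ for time $\delta$. Then $\tau_j>\delta$, and $W(y_j(h))=W(z_j)$ for $h\le\delta$. By (9),
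$$|y_j(h)-z_j-hF(z_j,w_j(0))|\le Ch\,(h+\omega(h)).$$
Lipschitz continuity of $W$ and (11) prove (a).

For (b), take $z=z_0$. If $W(z_j)=g(z_j)$ for infinitely many $j$, then $\nabla W(z_j)=\nabla g(z_j)$ for these $j$. In that case $\zeta=\nabla g(z_0)$, and we are done. Otherwise (11) applies. Suppose that $\nabla g(z_0)\cdot F(z_0,u)=-2\lambda<0$. By (9) and (11), there is $\delta'\in(0,\delta]$ such that, for all large $j$,
$$\nabla g(y_j(s))\cdot F(y_j(s),w_j(s))\le-\lambda\quad\text{on }[0,\min\{\tau_j,\delta'\}].$$
Then (7) gives $\lambda\min\{\tau_j,\delta'\}\le g(z_j)-W(z_j)\to0$. Hence $\tau_j<\delta'$ for large $j$, which contradicts (10). ∎

### Proofs of Theorems 1 and 2

**Common setup.** Suppose that Definition 1 fails for some $t,X,d(\cdot),\varepsilon$. Take violating sampled trajectories $z^j$ whose largest steps tend to zero. Along a subsequence, the trajectories converge uniformly and the controls converge weakly. Since (1) is affine in $u$, the limit $z(\cdot)$ is a trajectory for $d(\cdot)$ and some admissible control $u(\cdot)$.

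The Lipschitz function $W\circ z$ falls below its initial value, so its derivative is negative on a set of positive measure. Choose $s_0\in(t,0)$ in this set such that (5) holds, $g\circ z$ is differentiable, and $s_0$ is a Lebesgue point of $u$ and $d$. Write
$$z_0=z(s_0),\quad \bar u=u(s_0),\quad \bar d=d(s_0),\quad v=\dot z(s_0)=F(z_0,\bar u,\bar d).$$
For some $\lambda>0$,
$$(W\circ z)'(s_0)=\zeta\cdot v=-\lambda\qquad\text{for all }\zeta\in\partial W(z_0). \tag{12}$$
Below, *summing* means adding over the steps of $z^j$ contained in $[s_0,s_0+\sigma]$, for a small fixed $\sigma>0$, and letting $j\to\infty$. The two incomplete steps contribute nothing in the limit.

**Proof of Theorem 1.** If some $\zeta\in\partial^*W(z_0)$ had $Q(z_0)^T\zeta=0$, then (3) would give $\zeta\cdot v=H(z_0,\zeta)\ge0$. So $z_0$ is regular by (12).

Suppose first that $W(z_0)<g(z_0)$. A sampled step of length $h_k$ from $z_k$ ends within $O(h_k^2)$ of $z_k+h_kF(z_k,u_k)$. Applying Lemma 1(a) and summing gives $W(z(s_0+\sigma))\ge W(z_0)$ for all small $\sigma$. This contradicts (12).

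Suppose now that $W(z_0)=g(z_0)$. The nonnegative function $(g-W)\circ z$ vanishes at $s_0$, so
$$(g\circ z)'(s_0)=-\lambda. \tag{13}$$

Under (L1), Lemma 1(b) and the closed graph of $\mathcal K$ give $\nabla g(z')\cdot F(z',u)\ge-\lambda/2$ for all $z'$ near $z_0$ and $u\in\mathcal K(z')$. Summing yields $g(z(s_0+\sigma))\ge g(z_0)-\lambda\sigma/2$, contrary to (13).

Under (L2), let $y$ be an optimal trajectory from $z_0$, in elapsed time. Then $g(y(\sigma))\ge W(z_0)=g(z_0)$, and
$$y(\sigma)-z(s_0+\sigma)=\sigma Q(z_0)(w_\sigma-\bar u)+o(\sigma)$$
for some $w_\sigma\in U$. Null sets may be omitted in forming the Clarke gradient [18], so $Q(z')^T\partial g(z')=\{0\}$ for every $z'$. The mean value theorem and continuity of $Q$ give $g(z(s_0+\sigma))=g(y(\sigma))+o(\sigma)$. This again contradicts (13). ∎

**Proof of Theorem 2.** Let $e=Q(z_0)$, so that $F(z_0,u,\bar d)=v+(u-\bar u)e$. By (12) and upper semicontinuity of $\partial W$, there is a ball $N$ about $z_0$ such that
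$$\zeta\cdot F(z',u,\bar d)\le(u-\bar u)\,\zeta\cdot e-\lambda/2$$
for all $z'\in N$, $\zeta\in\partial W(z')$ and $u\in U$. Consequently,
$$u\in K(z',\zeta)\ \Longrightarrow\ (u-\bar u)\,\zeta\cdot e\ge\lambda/2. \tag{14}$$
In particular $e\neq0$, since $\mathcal K(z_0)$ is nonempty.

By (3), $K(z',\zeta)$ is nonempty for every supergradient $\zeta$. So (14) verifies the hypothesis of Lemma 2 with $c=\lambda/(2\operatorname{diam}U)$. If $L$ is a Lipschitz constant of $W$ on $N$, (14) also shows that accepted inputs satisfy $|u-\bar u|\ge\lambda/(2L|e|)$. With $\kappa=c\lambda/(2L|e|)$, Lemma 2 gives
$$W\big(z'+h(u-\bar u)e\big)\ge W(z')+\kappa h\qquad(u\in\mathcal K(z'),\ h>0), \tag{15}$$
whenever both points lie in $N$.

Keeping $\kappa$ fixed, shrink $N$ so that $\zeta\cdot v\ge-\lambda-\kappa/2$ for all Clarke gradients on $N$. A sampled step has the form
$$z_{k+1}=z_k+h_k(u_k-\bar u)e+h_kv+R_k,$$
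$$|R_k|\le C\int_{t_k}^{t_{k+1}}\big(|z^j(s)-z_0|+|d(s)-\bar d|\big)\,ds.$$
Apply (15) to the first displacement, the mean value theorem to the second, and the Lipschitz bound to the third. This gives
$$W(z_{k+1})-W(z_k)\ge(-\lambda+\kappa/2)h_k-L|R_k|.$$
Summing, and using that $s_0$ is a Lebesgue point of $d$, we get
$$W(z(s_0+\sigma))-W(z_0)\ge(-\lambda+\kappa/2)\sigma-o(\sigma).$$
This contradicts (12). ∎

### Proof of Corollary 1

Suppose that $W$ fails to be nondecreasing along a trajectory with $u(s)\in\operatorname{co}\mathcal K(z(s))$. By Proposition 1, we can choose $s_0$ as in (12) with $\bar u\in\operatorname{co}\mathcal K(z_0)$, and fix some $\zeta\in D^+W(z_0)$.

If $m=1$, then (15) gives $(u-\bar u)\,\zeta\cdot e\ge\kappa$ for all $u\in\mathcal K(z_0)$. By convexity this holds for $u=\bar u$, which is impossible.

In the strictly convex case, $z_0$ is regular as before. If $W(z_0)<g(z_0)$, Lemma 1(a) gives $\zeta\cdot F(z_0,u)\ge0$ on $\mathcal K(z_0)$, and hence at $\bar u$. This contradicts (12). If $W(z_0)=g(z_0)$ and (L1) holds, Lemma 1(b) contradicts (13) in the same way. The argument given for (L2) applies to every trajectory.

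Finally, consider sampled trajectories from a compact set, with steps tending to zero and arbitrary disturbance signals. Along a subsequence, the trajectories converge uniformly and both signals converge weakly. Mazur's lemma and the closed graph of $\mathcal K$ give $u(s)\in\operatorname{co}\mathcal K(z(s))$ almost everywhere for the limit. So $W$ is nondecreasing along every such limit, and $h$ can be chosen independently of $d(\cdot)$. ∎

## References

[1] J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert, "Robust control barrier–value functions for safety-critical control," *IEEE CDC*, 2021. arXiv:2104.02808.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] J. Borquez, K. Chakraborty, H. Wang, and S. Bansal, "On safety and liveness filtering using Hamilton-Jacobi reachability analysis," arXiv:2312.15347.

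[4] M. Hess, M. Kim, D. Hirsch, A. Begzadić, J. Cortés, S. Hohmann, and S. Herbert, "How and why to train your control barrier-value function," arXiv:2612.06244.

[5] D. Hirsch, J. Fernández Fisac, and S. Herbert, "Viscosity CBFs: Bridging the control barrier function and Hamilton-Jacobi reachability frameworks in safe control theory," arXiv:2510.09929.

[6] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Syst. Lett.*, vol. 1, 2017.

[7] M. Alyaseen, N. Atanasov, and J. Cortés, "Safety-critical control of discontinuous systems with nonsmooth safe sets," arXiv:2412.15437.

[8] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[9] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

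[10] L. D. Berkovitz, "Optimal feedback controls," *SIAM J. Control Optim.*, vol. 27, 1989.

[11] J. D. L. Rowland and R. B. Vinter, "Construction of optimal feedback controls," *Systems Control Lett.*, vol. 16, 1991.

[12] P. Cannarsa and H. Frankowska, "Some characterizations of optimal trajectories in control theory," *SIAM J. Control Optim.*, vol. 29, 1991.

[13] H. Frankowska, "Regularity of minimizers and of adjoint states in optimal control under state constraints," *J. Convex Anal.*, vol. 13, 2006.

[14] A. Bacciotti and F. Ceragioli, "Nonpathological Lyapunov functions and discontinuous Carathéodory systems," *Automatica*, vol. 42, 2006.

[15] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[16] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

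[17] E. N. Barron, "Differential games with maximum cost," *Nonlinear Anal.*, vol. 14, 1990.

[18] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.
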